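\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\uin}[1]{\left|\!\left|\!\left|#1\right|\!\right|\!\right|}
\allowdisplaybreaks

\begin{document}

\title{Matrix-valued batch sizes for variance estimators in MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Batch means estimators of the $p\times p$ covariance matrix in a Markov chain central limit theorem are usually computed with one batch size. We construct an affine equivariant estimator that adapts the batch size to the direction, using a single run of length $n$. For stationary chains satisfying a convex concentration condition, we determine the minimax relative error in every unitarily invariant norm, up to constants, as a function of the singular values of the bias. The estimator attains it without knowing the norm or the bias, provided $p\ge\log n$, its one tuning constant is matched to the concentration constant, and $n$ exceeds a multiple of $p$ times the largest batch size needed. For positive reversible chains with known bounds on the first-order bias, the optimal batch sizes are the eigenvalues of a matrix version of the classical $n^{1/3}$ rule. For Gaussian chains with one slow direction, a common batch size or a separate batch size for each entry can require a run that is longer by a factor of order $p/\log n$. A weaker upper bound, with additional terms, holds under mixing, moment and cumulant conditions alone.
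\end{abstract}

\section{Introduction}\label{sec:intro}

A Markov chain Monte Carlo (MCMC) estimate should be accompanied by a measure of its simulation error. Let $\{X_t\}$ be a stationary Markov chain with kernel $P$ and invariant distribution $\pi$. Let $Y_t=g(X_t)\in\mathbb R^p$, where $p\ge2$, have mean $\theta$ and absolutely summable autocovariances $R(l)=\Cov(Y_0,Y_l)$. Under standard conditions the average $\bar Y$ of $n$ draws satisfies
\[
\sqrt n(\bar Y-\theta)\xrightarrow{d}N_p(0,\Sigma),\qquad \Sigma=\sum_{l\in\mathbb Z}R(l).
\]
We assume that $\Sigma$ is positive definite. Confidence regions, effective sample sizes and stopping rules all require an estimate of it \citep{vfj}. Throughout, an estimator is a function of $Y_1,\dots,Y_n$.

Batch means (BM) estimators depend on a batch size $b$ that trades bias against variance. For $p=1$ the best batch size is of order $n^{1/3}$ \citep{ss,dam,fj}. \citet{lvf} study the multivariate problem. With $\Gamma=-\sum_l|l|R(l)$, their optimal batch size for entry $(i,j)$ is proportional to
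\begin{equation}\label{eq:lvf}
\left(\frac{\Gamma_{ij}^2\,n}{\Sigma_{ii}\Sigma_{jj}+\Sigma_{ij}^2}\right)^{1/3}.
\end{equation}
Doubting that it is meaningful to vary $b$ across entries, they pool the diagonal values into one number, as does \citet{andrews} for kernel estimators. They also leave open the analysis of batch sizes chosen from the same run as the estimate.

A high-dimensional sampler may mix slowly in a few directions and quickly in the rest. A common batch size must then be long, and it wastes most of the information about the fast directions. Separate batch sizes for the entries do not help when the slow directions are spread over all coordinates. We show that batch sizes should be attached to directions, and that this can be done without knowing the directions.

First, we define an estimator $\hat\Sigma$ that runs through the batch sizes $1,2,4,\dots$ and revises its current value only in directions where the next batch size disagrees with it significantly. Theorem~\ref{thm:path} is a deterministic oracle inequality for $\hat\Sigma$ in all unitarily invariant norms.

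Second, we identify the best possible accuracy. Let $b_k$ be the batch size at which the $k$th singular value of the relative bias falls below the noise level $\sqrt{pb/n}$. Assume a convex concentration condition, that $p\ge\log n$, and that $n$ exceeds a multiple of $pb_1$. Theorem~\ref{thm:minimax} shows that the minimax relative error in any unitarily invariant norm has the order of the same norm of
\[
\diag\left(\sqrt{pb_1/n},\dots,\sqrt{pb_p/n}\right).
\]
The estimator $\hat\Sigma$ attains this when its tuning constant is a large enough multiple of the squared concentration constant. For positive reversible chains in which the eigenvalues of $-\Sigma^{-1}\Gamma$ are bounded by $\tau_k\ge1$, the batch sizes are $b_k\asymp(\tau_k^2n/p)^{1/3}$ (Theorem~\ref{thm:rev}). Thus \eqref{eq:lvf} is replaced by the matrix
\begin{equation}\label{eq:matrix}
\left(\frac np\,\bigl(\Sigma^{-1/2}\Gamma\Sigma^{-1/2}\bigr)^2\right)^{1/3}.
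\end{equation}
Theorem~\ref{thm:mix} gives a weaker upper bound with mixing, moment and cumulant conditions in place of concentration.

Third, the gain is polynomial in the dimension. Consider Gaussian chains with one slow direction of relaxation time $\tau$, and let $p$ exceed a multiple of $\log n$. To reach a small relative Frobenius error $\epsilon$, a run of order $(p^2+p\tau\log n)/\epsilon^2$ suffices for $\hat\Sigma$. Order $p^2\tau/\epsilon^2$ is necessary for a common batch size, even one chosen with knowledge of $\Sigma$. It is also necessary, in the worst case, for any method that estimates each entry from the two coordinates involved (Theorem~\ref{thm:sep}).

Earlier improvements to BM change the lag window \citep{pr,lf,vf,kf} or select a bandwidth for each entry \citep{politis}. Initial sequence and moment estimators exploit reversibility \citep{dj,sb}, and one estimator of \citet{dj} also modifies the eigenvalues of successive increments. \citet{pyz} study BM in growing dimension, and \citet{mns} prove concentration for scalar overlapping BM, in both cases with one batch size. Our recursion is a matrix analogue of the methods of \citet{lepski} and \citet{lms}, in the stagewise form of \citet{bs}. Each step is a singular value thresholding \citep{bsw,klt}. Lepski's method has been used to choose one tuning parameter for a matrix estimator \citep{minsker,zhou}, and \citet{cvs} give an equivariant wavelet estimator of spectral matrices. \citet{mw} obtain minimax rates in all unitarily invariant norms for models with independent observations. We know of no earlier result in which the bandwidth adapts to each singular value of the bias.

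Section~\ref{sec:est} defines the estimator and states the oracle inequality. Section~\ref{sec:opt} gives the optimal batch sizes and risk bounds. Section~\ref{sec:ex} treats three examples and Section~\ref{sec:disc} discusses limitations. Proofs of the theorems are in the appendices.

\section{Matrix batch means estimator}\label{sec:est}

Write $s_1(A)\ge s_2(A)\ge\cdots$ for singular values, $\|A\|$ for the operator norm, $\|A\|_F$ for the Frobenius norm, and $\preceq$ for the Loewner order. The symbol $\uin{\cdot}$ denotes any unitarily invariant norm, and $\uin{(x_k)}$ means $\uin{\diag(x_1,\dots,x_p)}$. The letters $c$ and $C$ denote positive absolute constants whose values may change.

The relative error of an estimate $A$ is
\[
\err(A)=\Sigma^{-1/2}(A-\Sigma)\Sigma^{-1/2}.
\]
Its singular values do not depend on the parametrization. Its operator norm controls the relative error in the asymptotic variance of every linear combination. Its nuclear norm controls the log determinant used in the effective sample size. For positive definite $A$, the total variation distance between $N_p(0,A)$ and $N_p(0,\Sigma)$ is of order $\min(1,\|\err(A)\|_F)$ \citep{dmr}.

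\subsection{Construction}

Call an integer dyadic if it is one of $1,2,4,\dots$, and take $n$ dyadic for convenience. For dyadic $b$, let $\bar Y_1,\dots,\bar Y_{n/b}$ be the means of consecutive batches of size $b$. The BM and flat-top BM estimators are
\[
V(b)=\frac{b^2}{n}\sum_{l=1}^{n/b}(\bar Y_l-\bar Y)(\bar Y_l-\bar Y)^T,\qquad F(b)=2V(2b)-V(b).
\]
Fix a tuning constant $\kappa\ge14$ and set
\[
d=p+\log n,\qquad \lambda_j=\kappa\sqrt{2^jd/n},\qquad J=\max\{j:\lambda_j\le1/4\}.
\]
We assume $J\ge0$. For symmetric $A$, let $\mathrm{soft}(A,\lambda)$ be obtained by replacing each eigenvalue $x$ with $\mathrm{sign}(x)\max(|x|-\lambda,0)$. The estimator is computed as follows.
\begin{enumerate}
\item Let $W=F(2^J)$. If $W$ is not positive definite, return $\hat\Sigma=V(2^{J+1})$.
\item Otherwise let $G_j=W^{-1/2}F(2^j)W^{-1/2}$ and $S_0=G_0$, and compute
\begin{equation}\label{eq:rec}
S_j=S_{j-1}+\mathrm{soft}(G_j-S_{j-1},\lambda_j),\qquad j=1,\dots,J.
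\end{equation}
\item Return $\hat\Sigma=W^{1/2}S_JW^{1/2}$.
\end{enumerate}

By construction $\|S_j-G_j\|\le\lambda_j$. Since $G_J=I$, step 3 gives $\frac34W\preceq\hat\Sigma\preceq\frac54W$. In both cases, therefore,
\begin{equation}\label{eq:crude}
0\preceq\hat\Sigma\preceq3V(2^{J+1}).
\end{equation}
Replacing $Y_t$ by $AY_t+a$, with $A$ invertible, conjugates all the $G_j$ by the same orthogonal matrix. Hence it replaces $\hat\Sigma$ by $A\hat\Sigma A^T$. The cost is $O(np^2+p^3\log n)$ operations, and no pilot run is used.

\subsection{Oracle inequality}

For a scalar, Lepski's method has an error comparable to the first threshold beyond which all candidate estimates are accurate. The recursion \eqref{eq:rec} achieves the analogous bound with a separate threshold for each singular value. The singular vectors may change arbitrarily from one batch size to the next.

\begin{theorem}\label{thm:path}
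Let $Y_1,\dots,Y_n$ be any vectors and $\Sigma$ any positive definite matrix such that $\|\err(F(2^J))\|\le\lambda_J/7$. For $k=1,\dots,p$, let $j(k)$ be the least $j\ge0$ such that
\[
s_k\bigl(\err(F(2^i))\bigr)\le\lambda_i/7\quad\text{for all }j\le i\le J.
\]
Then, for every unitarily invariant norm,
\[
\uin{\err(\hat\Sigma)}\le9\uin{(\lambda_{j(k)})}.
\]
\end{theorem}

\section{Optimal batch sizes}\label{sec:opt}

Let $\xi_t=\Sigma^{-1/2}(Y_t-\theta)$ and $\Sigma_b=b^{-1}\Var(\xi_1+\dots+\xi_b)$. Apart from the effect of centering at $\bar Y$, the relative bias of $F(b)$ is $-D(b)$, where
\begin{equation}\label{eq:D}
D(b)=I-2\Sigma_{2b}+\Sigma_b=\frac1b\sum_{m=b}^{2b-1}\ \sum_{|l|>m}\Cov(\xi_0,\xi_l).
\end{equation}
A \emph{profile} is an array of finite numbers $\beta_k(b)\ge0$, indexed by $k\le p$ and dyadic $b$, that is nonincreasing in both indices. A chain has profile $\beta$ if $s_k(D(b))\le\beta_k(b)$ for all $k$ and $b$. Every chain has a smallest profile, namely $\sup_{b'\ge b}s_k(D(b'))$. Given a profile, define
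\begin{equation}\label{eq:bk}
b_k=\min\left\{\text{dyadic } b:\beta_k(b)\le\sqrt{pb/n}\right\},\qquad r_k=\sqrt{pb_k/n}.
\end{equation}
Note that $b_1\ge\dots\ge b_p$.

\subsection{Minimax risk}

\begin{assumption}\label{ass:conc}
There is $K\ge1$ such that, for every unit vector $v$ and every convex $1$-Lipschitz function $\varphi:\mathbb R^n\to\mathbb R$, the variable $Z=\varphi(v^T\xi_1,\dots,v^T\xi_n)$ satisfies
\[
\Pr(|Z-\E Z|\ge t)\le2e^{-t^2/(2K^2)}\quad\text{for all } t>0.
\]
\end{assumption}

Suppose the output is Gaussian and every $R(l)$ is positive semidefinite. The covariance matrix of $(v^T\xi_t)_{t\le n}$ then has nonnegative entries and row sums at most one. By Gaussian concentration, Assumption~\ref{ass:conc} holds with $K=1$, however slowly the chain mixes. Section~\ref{sec:lang} gives a non-Gaussian example.

\begin{theorem}\label{thm:minimax}
There is an absolute constant $C_0$ such that the following hold for every profile $\beta$ and every unitarily invariant norm.
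\begin{enumerate}
\item[(a)] Suppose the chain has profile $\beta$ and satisfies Assumption~\ref{ass:conc}. If $\kappa\ge C_0K^2$ and $n\ge16\kappa^2db_1$, then
\[
\left(\E\uin{\err(\hat\Sigma)}^2\right)^{1/2}\le C\kappa\sqrt{d/p}\ \uin{(r_k)}.
\]
\item[(b)] Suppose $n\ge pb_1$. For every estimator $\tilde\Sigma$ there is a uniformly ergodic chain with Gaussian output, which has profile $\beta$ and satisfies Assumption~\ref{ass:conc} with $K=1$, such that
\[
\E\uin{\err(\tilde\Sigma)}\ge c\uin{(r_k)}.
\]
\end{enumerate}
\end{theorem}

When $p\ge\log n$ we have $d\le2p$. With $\kappa=C_0K^2$, the two bounds then agree up to a factor $CK^2$. One estimator is thus minimax rate optimal for all norms and all profiles allowed in (a), with no logarithmic loss. Reversibility is not required.

\subsection{Reversible chains}

Suppose $P$ is reversible and positive, meaning that it is a positive semidefinite operator on $L^2(\pi)$. This includes random scan Gibbs samplers, data augmentation chains and lazy Metropolis chains. Let $\mathcal H$ be the closed span of the functions $P^l(g_i-\theta_i)$, and let
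\[
\rho_k=\sup_{E\subseteq\mathcal H,\ \dim E=k}\ \ \inf_{f\in E,\ \|f\|=1}\langle f,Pf\rangle.
\]
When $\mathcal H$ has finite dimension, $\rho_k$ is the $k$th largest eigenvalue of $P$ on $\mathcal H$. We call $(1+\rho_k)/(1-\rho_k)$ the $k$th relaxation time of the output.

Fix $K\ge1$ and $\tau_1\ge\dots\ge\tau_p\ge1$. Among positive reversible chains satisfying Assumption~\ref{ass:conc}, define two classes.
\begin{itemize}
\item $\mathcal C_\Gamma(\tau_1,\dots,\tau_p)$: the $k$th largest eigenvalue of $-\Sigma^{-1}\Gamma$ is at most $\tau_k$, for all $k$.
\item $\mathcal C_{\rm rel}(\tau_1,\dots,\tau_p)$: the $k$th relaxation time is at most $\tau_k$, for all $k$.
\end{itemize}
The first class restricts only the quantities that appear in \eqref{eq:lvf}. Write
\[
\mathcal R(\tilde\Sigma,\mathcal C)=\sup_{\mathcal C}\left(\E\uin{\err(\tilde\Sigma)}^2\right)^{1/2}.
\]

\begin{theorem}\label{thm:rev}
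Let $p\ge\log n$ and $\kappa\ge C_0K^2$, and fix any unitarily invariant norm.
\begin{enumerate}
\item[(a)] If $n\ge(8\kappa)^3p\tau_1$, then
\[
c\uin{\bigl((p\tau_k/n)^{1/3}\bigr)}\le\inf_{\tilde\Sigma}\mathcal R(\tilde\Sigma,\mathcal C_\Gamma)\le\mathcal R(\hat\Sigma,\mathcal C_\Gamma)\le C\kappa\uin{\bigl((p\tau_k/n)^{1/3}\bigr)}.
\]
\item[(b)] If $n\ge32\kappa^2p\tau_1\log n$, then
\[
c\uin{\bigl((p\tau_k/n)^{1/2}\bigr)}\le\inf_{\tilde\Sigma}\mathcal R(\tilde\Sigma,\mathcal C_{\rm rel})\le\mathcal R(\hat\Sigma,\mathcal C_{\rm rel})\le C\kappa\sqrt{\log n}\uin{\bigl((p\tau_k/n)^{1/2}\bigr)}.
\]
\end{enumerate}
\end{theorem}

In (a) the batch sizes are $b_k\asymp(\tau_k^2n/p)^{1/3}$, as in \eqref{eq:matrix}, although $\hat\Sigma$ never estimates $\Gamma$. For fixed $K$, the minimax squared Frobenius error is of order
\[
(p/n)^{2/3}\sum_k\tau_k^{2/3}.
\]
For comparison, sum the leading terms of the entrywise expansions of \citet{lvf} in coordinates where $\Sigma=I$. For a common $b$ this gives order $\sum_k\tau_k^2/b^2+p^2b/n$, whose minimum is of order
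\[
(p/n)^{2/3}\,p^{2/3}\Bigl(\sum_k\tau_k^2\Bigr)^{1/3}.
\]
The ratio of the two expressions ranges from $1$, when the $\tau_k$ are equal, to $p^{2/3}$, when $\tau_1$ dominates. In (b) the minimax squared Frobenius error is $p\sum_k\tau_k/n$, up to a factor $\log n$.

\subsection{Mixing chains}

Because Theorem~\ref{thm:path} is deterministic, it can be combined with other bounds on the noise. Let
\[
\psi(L)=\int\|P^L(x,\cdot)-\pi\|_{TV}\,\pi(dx)
\]
be the absolute regularity coefficient of the chain. Let $\Omega(t_1,t_2,t_3,t_4)$ be the matrix whose $(i,j)$ entry is the sum of fourth cumulants $\sum_{a=1}^p\mathrm{cum}(\xi_{t_1,i},\xi_{t_2,a},\xi_{t_3,a},\xi_{t_4,j})$.

\begin{assumption}\label{ass:mix}
There are $K,M\ge1$, $q\ge2$ and $\Lambda\ge0$ such that
\begin{enumerate}
\item the covariance matrix of $(v^T\xi_t)_{t\le n}$ has norm at most $K^2$ for every unit vector $v$,
\item $\E|\xi_1+\dots+\xi_b|^{2q}\le(Mpb)^q$ for all $b\le n$, and
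\item $\sum_{s,t,u\in\mathbb Z}\|\Omega(0,s,t,u)\|\le\Lambda$.
\end{enumerate}
\end{assumption}

The first condition holds with $K=1$ for every positive reversible chain, again because the row sums are at most one. The third is a matrix form of the cumulant condition of \citet{andrews}.

\begin{theorem}\label{thm:mix}
Suppose the chain has profile $\beta$ and satisfies Assumption~\ref{ass:mix}. Let $0<\delta<1$, let $L$ be dyadic, and put $b_0=\Lambda/p+pL^2/n$. There is an absolute constant $C_0'$ such that, if
\[
\kappa\ge C_0'\{K^2+M(n/\delta)^{1/q}\}\log(pn/\delta)\quad\text{and}\quad n\ge64\kappa^2d\max(b_0,b_1),
\]
then with probability at least $1-5\delta-2n\psi(L)$, for all unitarily invariant norms,
\[
\uin{\err(\hat\Sigma)}\le C\kappa\sqrt{d/p}\ \uin{\bigl(r_k+\sqrt{\Lambda/n}+pL/n\bigr)}.
\]
\end{theorem}

\section{Examples}\label{sec:ex}

\subsection{Vector auto-regressive example}

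Let $u$ be a unit vector, $\tau\ge1$ and $\rho=(\tau-1)/(\tau+1)$. Consider
\begin{equation}\label{eq:var}
Y_t=X_t=\rho\,uu^TX_{t-1}+\zeta_t,
\end{equation}
where the $\zeta_t$ are independent $N_p(0,I)$ vectors. This chain belongs to $\mathcal C_1=\mathcal C_{\rm rel}(\tau,1,\dots,1)$ with $K=1$.

Let $\mathbf Y$ be the $n\times p$ matrix of draws. Every BM, overlapping BM, flat-top, lugsail or spectral variance estimator with a common batch size has the form $\mathbf Y^TA\mathbf Y$ for a symmetric $n\times n$ matrix $A$. Call an estimator \emph{entrywise} if its $(i,j)$ entry depends only on coordinates $i$ and $j$ of the draws. This allows each entry its own window and its own batch size, either fixed or estimated from those two coordinates.

\begin{theorem}\label{thm:sep}
Let $p\ge3$.
\begin{enumerate}
\item[(a)] Let $\mathcal A$ be a finite set of symmetric $n\times n$ matrices. For the chain \eqref{eq:var}, with probability at least $1-2|\mathcal A|e^{-p/64}$,
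\[
\min_{A\in\mathcal A}\|\err(\mathbf Y^TA\mathbf Y)\|_F^2\ge c\min(1,p^2\tau/n).
\]
\item[(b)] Every entrywise estimator satisfies
\[
\sup_{\mathcal C_1}\E\|\err(\tilde\Sigma)\|_F^2\ge c\min(1,p^2\tau/n).
\]
\item[(c)] If $p\ge\log n$, $\kappa\ge C_0$ and $n\ge32\kappa^2p\tau\log n$, then
\[
\sup_{\mathcal C_1}\E\|\err(\hat\Sigma)\|_F^2\le C\kappa^2(p^2+p\tau\log n)/n.
\]
\end{enumerate}
\end{theorem}

When $p$ exceeds a multiple of $\log n$, the set $\mathcal A$ may contain every batch size for any fixed list of windows. Part (a) then covers every rule for selecting among them. In particular it covers the rule of \citet{lvf}, whether it is applied to a pilot run or to the same run. The saving in run length in (c) is of order $\min(\tau,p/\log n)$.

\subsection{Langevin algorithm}\label{sec:lang}

Let $Y_t=X_t=X_{t-1}-h\nabla U(X_{t-1})+\sqrt{2h}\,\zeta_t$, where $U(x)=x^TAx/2+U_1(x)$ is twice continuously differentiable. Suppose
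\[
0\prec hA\preceq I\quad\text{and}\quad\sup_x\|\nabla^2U_1(x)A^{-1}\|\le\eta<1/2.
\]
We show that Assumption~\ref{ass:conc} holds with $K=1/(1-2\eta)$, whatever the condition number of $A$.

Since $(1-\eta)A\preceq\nabla^2U\preceq(1+\eta)A$, the update is a strict contraction. The stationary chain is therefore the $L^2$ limit of chains started in the remote past, and it suffices to obtain Lipschitz bounds for those. The process $Z_t=\sqrt{h/2}\,AX_t$ satisfies
\begin{equation}\label{eq:lang}
Z_t=(I-hA)Z_{t-1}+hA\{\zeta_t-\phi(Z_{t-1})\}
\end{equation}
for an $\eta$-Lipschitz map $\phi$. In an eigenbasis of $A$, the filter with coefficients $(I-hA)^lhA$ has nonnegative weights summing to one, so it has norm at most one on $\ell^2$. Hence the path $(Z_t)$ is a $(1-\eta)^{-1}$-Lipschitz function of the Gaussian sequence $(\zeta_t)$.

Summing \eqref{eq:lang} shows that $\sum_{t\le m}Z_t$ and $\sum_{t\le m}\{\zeta_t-\phi(Z_{t-1})\}$ differ by a term bounded in $L^2$. For a unit vector $v$, the Gaussian Poincar\'e inequality bounds the standard deviation of $\sum_{t\le m}v^T\phi(Z_{t-1})$ by $\sqrt m\,\eta/(1-\eta)$. The asymptotic standard deviation of $v^TZ_t$ is thus at least $(1-2\eta)/(1-\eta)$. After division by it, the path $(v^TZ_t)$ is $(1-2\eta)^{-1}$-Lipschitz, and Gaussian concentration gives the claim.

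\subsection{A chain with two modes}

Let $Y_t=\mu Z_t+\zeta_t$, where $\mu\in\mathbb R^p$. Here $Z_t\in\{-1,1\}$ is a symmetric two-state chain, independent of $(\zeta_t)$, with eigenvalue $\rho=(\tau-1)/(\tau+1)$. The chain $(Z_t,\zeta_t)$ is positive and reversible, and its relaxation times are at most $\tau,1,\dots,1$. Also $\psi(L)\le\rho^L$ and $|\Sigma^{-1/2}\mu|^2\le1/\tau$.

At ordered times with gaps $l_1,l_2,l_3$, the fourth cumulant of $Z_t$ is $-2\rho^{l_1+2l_2+l_3}$. Hence we may take $\Lambda=C\tau$. The sum $Z_1+\dots+Z_b$ is sub-Gaussian with variance proxy $\tau b$ \citep{lp}, so we may take $M=Cq$.

Apply Theorem~\ref{thm:mix} with $\delta=1/n$, $q\asymp\log n$, $L\asymp\tau\log n$ and $\kappa\asymp\log^2n$, using the profile from Appendix~\ref{app:rev}. If $n\ge Cp\tau\log^Cn$, then with probability $1-O(1/n)$,
\[
\|\err(\hat\Sigma)\|_F\le C\log^Cn\,\left\{\sqrt{(p^2+p\tau)/n}+p^{3/2}\tau/n\right\}.
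\]
Up to logarithms, this agrees with Theorem~\ref{thm:sep}(c) once $n\ge p^2\tau$.

\section{Discussion}\label{sec:disc}

Under the conditions of Theorem~\ref{thm:minimax}, the difficulty of estimating $\Sigma$ is described by $p$ batch sizes, one for each singular value of the bias. The operator norm depends only on the largest of them. The Frobenius and nuclear norms depend on all of them, and in these norms adapting to the direction can be worth a power of the dimension.

Several questions remain. The constants are not optimized and we report no simulations, so a practical value of $\kappa$ has yet to be calibrated. The theory requires $\kappa$ to dominate constants of the chain, although an absolute constant suffices for the Gaussian chains described after Assumption~\ref{ass:conc}. The upper bounds do not cover runs shorter than a multiple of $pb_1$. There is a gap of $\sqrt{\log n}$ in Theorem~\ref{thm:rev}(b), and we have not shown that the additional terms in Theorem~\ref{thm:mix} are necessary. Finally, the lower bounds concern estimators based on the output $Y_t$. They do not apply to methods that use knowledge of the kernel.

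\appendix
\section*{Appendix}

We use the following facts from \citet{bhatia}. A unitarily invariant norm is a convex function of the singular values, and is symmetric and nondecreasing in their absolute values. If $\sum_{k\le m}s_k(A)\le\sum_{k\le m}s_k(B)$ for all $m$, then $\uin A\le\uin B$ (Ky Fan dominance). Also $s_k(ABA')\le\|A\|\,s_k(B)\,\|A'\|$. Finally, let $\nu(A,t)=\#\{k:s_k(A)>t\}$, so that $\nu(A,0)$ is the rank. Weyl's inequality states that
\begin{equation}\label{eq:weyl}
\nu(A+B,s+t)\le\nu(A,s)+\nu(B,t),\qquad s,t\ge0.
\end{equation}

\section{Proof of Theorem~\ref{thm:path}}

By equivariance we may take $\Sigma=I$. Then $\|W-I\|\le1/28$, so $W$ is positive definite. Put
\[
E_j=G_j-W^{-1}=W^{-1/2}\{F(2^j)-I\}W^{-1/2},\qquad n_j=\nu(E_j,\lambda_j/6).
\]
For $i\ge j(k)$ we have $s_k(E_i)\le\frac{28}{27}\cdot\frac{\lambda_i}{7}<\lambda_i/6$. Consequently $n_J=0$ and, for all $m\le p$,
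\begin{equation}\label{eq:count}
\min(m,n_i)\le\#\{k\le m:j(k)>i\}.
\end{equation}

We first bound the rank of each update. Write
\[
G_j-S_{j-1}=E_j-E_{j-1}+(G_{j-1}-S_{j-1}).
\]
The last term has norm at most $\lambda_{j-1}$. Since $\lambda_j=\sqrt2\lambda_{j-1}$, we have $\lambda_j/6+\lambda_{j-1}/6+\lambda_{j-1}<\lambda_j$. So \eqref{eq:weyl} gives
\[
\mathrm{rank}(S_j-S_{j-1})=\nu(G_j-S_{j-1},\lambda_j)\le n_j+n_{j-1}.
\]

Next let $\Delta=S_J-W^{-1}$ and $h_j=7\lambda_j/6$. For every $j\le J$,
\[
\Delta=E_j+(S_j-G_j)+\sum_{i=j+1}^J(S_i-S_{i-1}).
\]
Applying \eqref{eq:weyl} again,
\[
\nu(\Delta,h_j)\le n_j+\sum_{i=j+1}^J(n_i+n_{i-1})\le2\sum_{i=j}^Jn_i.
\]
In particular $\nu(\Delta,h_J)=0$. Therefore, for every $m\le p$,
\begin{align*}
\sum_{k\le m}s_k(\Delta)&=\int_0^\infty\min\{m,\nu(\Delta,t)\}\,dt\\
&\le mh_0+2\sum_{j=0}^{J-1}(h_{j+1}-h_j)\sum_{i=j}^{J-1}\min(m,n_i)\\
&\le mh_0+2\sum_{i=0}^{J-1}h_{i+1}\min(m,n_i)\\
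&\le\sum_{k\le m}\Bigl(h_0+2\sum_{i=1}^{j(k)}h_i\Bigr)\le8\sum_{k\le m}\lambda_{j(k)}.
\end{align*}
The last line uses \eqref{eq:count} and $\frac76\cdot2/(1-2^{-1/2})<8$. By Ky Fan dominance, $\uin\Delta\le8\uin{(\lambda_{j(k)})}$. The theorem follows from $\hat\Sigma-I=W^{1/2}\Delta W^{1/2}$ and $8\|W\|<9$. \qed

\section{Upper bounds}

By equivariance, we take $Y_t=\xi_t$ and $\Sigma=I$ throughout this appendix.

\begin{lemma}\label{lem:reduce}
Suppose the chain has profile $\beta$, and let $b_*$ be dyadic with $\max(b_*,b_1)\le2^J$. On the event that
\begin{equation}\label{eq:good}
\|V(2^j)-\Sigma_{2^j}\|\le\lambda_j/56\quad\text{whenever }b_*\le2^j\le2^{J+1},
\end{equation}
we have $\uin{\hat\Sigma-I}\le9\kappa\uin{\bigl(\sqrt{d\max(b_*,b_k)/n}\bigr)}$ for all unitarily invariant norms.
\end{lemma}

\begin{proof}
For $b_*\le2^j\le2^J$, \eqref{eq:D} and \eqref{eq:good} give
\[
\|F(2^j)-I+D(2^j)\|\le(2\sqrt2+1)\lambda_j/56\le\lambda_j/14.
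\]
If also $2^j\ge b_k$, then $s_k(D(2^j))\le\beta_k(b_k)\le r_k\le\lambda_j/14$, because $\kappa\ge14$. Thus Theorem~\ref{thm:path} applies, with $2^{j(k)}\le\max(b_*,b_k)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}(a)}

We use Theorem 2.3 of \citet{adamczak}. If a centered random vector $x$ has the convex concentration property in Assumption~\ref{ass:conc}, then for every matrix $A$ and $t>0$,
\begin{equation}\label{eq:hw}
\Pr(|x^TAx-\E x^TAx|\ge t)\le2\exp\left\{-c\min\left(\frac{t^2}{K^4\|A\|_F^2},\frac{t}{K^2\|A\|}\right)\right\}.
\end{equation}

Let $b\le2^{J+1}$ be dyadic, so that $db\le n$. With $x=(v^T\xi_t)_{t\le n}$ we have $v^TV(b)v=x^TAx$, where $A$ is $b/n$ times an orthogonal projection of rank $n/b-1$. Thus $\|A\|\le b/n$ and $\|A\|_F^2\le b/n$. Moreover $\E V(b)=\Sigma_b-(b/n)\Sigma_n$. Applying Assumption~\ref{ass:conc} to a linear function gives $\|\Sigma_n\|\le4K^2$.

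The unit sphere has a $1/4$-net with at most $9^p$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. Hence \eqref{eq:hw} gives, for $C$ large enough and all $y\ge1$,
\begin{equation}\label{eq:tail}
\Pr\left(\|V(b)-\Sigma_b\|>CK^2y\sqrt{db/n}\right)\le e^{-3dy}.
\end{equation}

Take $y=1$ and sum over the at most $n$ batch sizes. For $C_0$ large enough, \eqref{eq:good} holds with $b_*=1$ outside an event $B$ of probability at most $n^{-2}$. The condition $n\ge16\kappa^2db_1$ means that $b_1\le2^J$. So Lemma~\ref{lem:reduce} gives the required bound off $B$.

We also have $\|\Sigma_b\|\le4K^2$, so \eqref{eq:crude} and \eqref{eq:tail} imply $\E\|\hat\Sigma-I\|^4\le CK^8$. By the Cauchy--Schwarz inequality and $r_k\ge n^{-1/2}$,
\[
\E\left[\uin{\hat\Sigma-I}^2\,1_B\right]\le CK^4\uin I^2/n\le CK^4\uin{(r_k)}^2.\eqno\qed
\]

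\subsection{Proof of Theorem~\ref{thm:mix}}

Put $\ell=\log(pn/\delta)$ and $M_\delta=M(n/\delta)^{1/q}$. The hypotheses imply $L\le n/8$. Fix a dyadic $b\le n/2$ and let $T_l$ be the sum of the $\xi_t$ in batch $l$. Then
\[
V(b)-\Sigma_b=\frac1n\sum_l(T_lT_l^T-\E T_lT_l^T)-b\bar\xi\bar\xi^T.
\]
By Markov's inequality, outside one event of probability at most $\delta$, the last term has norm at most $M_\delta pb/n$ for all $b$.

Divide the run into segments of length $L_b=\max(L,b)$. Let $Q_i$ be the contribution of segment $i$ to the first term, including the factor $1/n$.

\emph{Variance.} Fix a unit vector $v$. For $t$ in the segment, put $x_t=v^T\xi_t$ and $y_t=\xi_{t,a}$. Then $n\,(v^TQ_i)_a$ is the centered version of $x^TAy$, where $A$ is block diagonal with $b\times b$ blocks of ones. In particular $\|A\|_F^2=bL_b$. Writing $C_{xy}$ for a cross-covariance matrix,
\[
\Var(x^TAy)=\tr(AC_{yy}AC_{xx})+\tr(AC_{yx}AC_{yx})+\sum_{s,t,s',t'}A_{st}A_{s't'}\,\mathrm{cum}(x_s,y_t,y_{t'},x_{s'}).
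\]
All the covariance matrices have norm at most $K^2$, so each trace is at most $K^4bL_b$. Summed over $a$, the cumulant terms are at most $L_b\Lambda$. Hence
\[
\Bigl\|\sum_i\E Q_i^2\Bigr\|\le\sigma_b^2:=(2K^4pb+\Lambda)/n.
\]

\emph{Truncation.} Minkowski's inequality gives $(\E\|Q_i\|^q)^{1/q}\le2MpL_b/n$. With $R_b=2M_\delta pL_b/n$, it follows that
\[
\Pr(\|Q_i\|>R_b)\le\delta/n,\qquad\E\bigl[\|Q_i\|\,1\{\|Q_i\|>R_b\}\bigr]\le R_b\delta/n.
\]
Replace $Q_i$ by $Q_i1\{\|Q_i\|\le R_b\}$. This shifts the mean of the sum by at most $R_b$ in norm, and does not increase $\E Q_i^2$ in the Loewner order. Over all dyadic $b$ there are at most $2n$ segments. So, with probability at least $1-2\delta$, the truncation changes no $Q_i$.

\emph{Coupling.} By the coupling lemma of \citet{berbee}, the odd-numbered $Q_i$ can be replaced by independent copies, each replacement failing with probability at most $\psi(L)$. The same holds for the even-numbered ones. Over all $b$, the total failure probability is at most $2n\psi(L)$.

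\emph{Concentration.} We use the matrix Bernstein inequality \citep{tropp}. Consider a sum of independent centered symmetric $p\times p$ matrices of norm at most $R$, whose second moments have a sum of norm at most $\sigma^2$. With probability at least $1-2pe^{-\ell}$, its norm is at most $\sigma\sqrt{2\ell}+2R\ell/3$. Apply this to the odd and even sums after centering, with $R=2R_b$ and $\sigma=\sigma_b$. Over all $b$, the failure probability is at most $4\delta(\log_2n)/n\le2\delta$.

Thus, with probability at least $1-5\delta-2n\psi(L)$, for all dyadic $b\le n/2$,
\[
\|V(b)-\Sigma_b\|\le C\left\{\sqrt{\ell(K^4pb+\Lambda)/n}+\ell M_\delta pL_b/n\right\}.
\]
If $b_0\le b\le n/p$, then $\Lambda\le pb$ and $pL_b/n\le\sqrt{pb/n}$. The right side is then at most $C\ell(K^2+M_\delta)\sqrt{pb/n}$.

Let $b_*$ be the least dyadic integer not below $b_0$. For $C_0'$ large enough, \eqref{eq:good} holds. The condition on $n$ gives $\max(b_*,b_1)\le2^J$. Lemma~\ref{lem:reduce} now completes the proof, since $\max(b_*,b_k)\le2b_0+b_k$ and $\sqrt{pb_0/n}\le\sqrt{\Lambda/n}+pL/n$. \qed

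\section{Lower bounds}

\subsection{Preliminaries}

Consider two centered stationary Gaussian sequences with autocovariances $R$ and $R'$. Suppose each is the sum of standard white noise and an independent process. The Kullback--Leibler divergence between their first $n$ terms satisfies
\begin{equation}\label{eq:kl}
\mathrm{KL}\le\frac n4\sum_l\|R(l)-R'(l)\|_F^2.
\end{equation}
Indeed, it is a Bregman divergence of $-\frac12\log\det$ between two covariance matrices that dominate $I$. On such matrices, the second derivative of this function in direction $B$ is at most $\frac12\|B\|_F^2$.

We also use the standard two-point bound \citep[Chapter 2]{tsybakov}. Suppose a real parameter equals $a$ and $-a$ under two laws with $\mathrm{KL}\le1/2$. Their total variation distance is at most $1/2$, so the two mean squared errors of any estimator average at least $a^2/2$.

Let $p_1=\lfloor p/2\rfloor$ and $p_2=p-p_1$. Let $H$ be a $p_1\times p_2$ matrix with entries $\pm p_2^{-1/2}$. There is an absolute integer $C_1\ge1$ such that $\mathcal G=\{H:\|H\|\le C_1\}$ contains at least three quarters of these matrices \citep[Theorem 4.4.5]{vershynin}. Set $c_0=1/\{2(1+C_1^2)\}$, and let $u_k$ be the $k$th column of
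\[
U=\begin{pmatrix}I_{p_1}\\H^T\end{pmatrix}.
\]
Then $|u_k|^2=2$, and $c_0\|U\|^2\le1/2$ for $H\in\mathcal G$.

Given $n/p\ge t_1\ge\dots\ge t_p\ge1$, put $\epsilon_k=c_0\sqrt{pt_k/n}$ and
\begin{equation}\label{eq:model}
Y_t=\zeta_t+\sum_{k=1}^{p_1}\sqrt{\epsilon_k}\,u_kZ_{k,t}.
\end{equation}
Here $(\zeta_t)$ is standard Gaussian white noise. The $Z_k$ are centered stationary Gaussian sequences, independent of it and of each other. Their autocovariances are required to satisfy
\[
\gamma_k(l)\ge0,\qquad\sum_l\gamma_k(l)=1,\qquad\gamma_k(0)=1/t_k.
\]
These conditions imply $\sum_l\gamma_k(l)^2\le1/t_k$. They also make every $R(l)$ positive semidefinite, so Assumption~\ref{ass:conc} holds with $K=1$. Finally, $\Sigma=I+U\diag(\epsilon_k)U^T$, and $I\preceq\Sigma\preceq2I$ for $H\in\mathcal G$.

\begin{lemma}\label{lem:low}
For every estimator $\tilde\Sigma$ and every unitarily invariant norm, there is $H\in\mathcal G$ such that, under \eqref{eq:model},
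\[
\E\uin{\err(\tilde\Sigma)}\ge c\uin{\bigl(\sqrt{pt_k/n}\bigr)}.
\]
\end{lemma}

\begin{proof}
Draw $H$ uniformly from all sign matrices, and let $\E$ include this randomization. The upper right block of $\Sigma$ is $\diag(\epsilon_k)H$. Define $\tilde H$ so that the same block of $\tilde\Sigma$ is $\diag(\epsilon_k)\tilde H$. For $m\le p_1$, let $H_m$ and $\tilde H_m$ consist of the first $m$ rows. For $H\in\mathcal G$ and $i\le m$,
\begin{equation}\label{eq:block}
s_i(\err(\tilde\Sigma))\ge\tfrac12s_i(\tilde\Sigma-\Sigma)\ge\tfrac12\epsilon_m\,s_i(\tilde H_m-H_m).
\end{equation}

Let $H_m^*$ be obtained from $\tilde H_m$ by truncating its singular values at $C_1$. Changing one sign in row $k$ of $H$ changes $u_ku_k^T$ by a matrix of squared Frobenius norm at most $32/p_2\le64/p$. By \eqref{eq:kl}, the resulting divergence is at most
\[
16n\epsilon_k^2/(pt_k)=16c_0^2.
\]
We may take $C_1\ge2$, so that this is at most $1/2$. The original and the changed matrix both lie in $\mathcal G$ with probability at least $1/2$. Applying the two-point bound to each of the $mp_2$ entries gives
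\begin{equation}\label{eq:assouad}
\E\left[1_{\mathcal G}\|H_m^*-H_m\|_F^2\right]\ge m/4.
\end{equation}

We now convert this into a bound on each singular value. On $\mathcal G$ we have $\|H_m^*-H_m\|\le2C_1$ and
\[
s_i(\tilde H_m-H_m^*)=\max\{s_i(\tilde H_m)-C_1,0\}\le s_i(\tilde H_m-H_m).
\]
By \eqref{eq:weyl}, $s_{2i-1}(H_m^*-H_m)\le2s_i(\tilde H_m-H_m)$. Bounding the first $2i-2$ singular values by $2C_1$ yields
\[
\|H_m^*-H_m\|_F^2\le8C_1^2(i-1)+4C_1m\,s_i(\tilde H_m-H_m).
\]
Take $m=m_i=64C_1^2(i-1)+1$, so that the first term on the right is at most $m/8$. Then \eqref{eq:block} and \eqref{eq:assouad} give
\[
\E\left[1_{\mathcal G}\,s_i(\err(\tilde\Sigma))\right]\ge\epsilon_{m_i}/(64C_1)\quad\text{whenever }m_i\le p_1.
\]

The same distribution of $H$ was used for every $i$. Jensen's inequality therefore gives
\[
\E\left[1_{\mathcal G}\uin{\err(\tilde\Sigma)}\right]\ge\uin{(e_i)}/(64C_1),
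\]
where $e_i=\epsilon_{m_i}$ if $m_i\le p_1$ and $e_i=0$ otherwise. Since $(\epsilon_k)$ is nonincreasing and $p\le3p_1$, it splits into at most $3\cdot64C_1^2$ subsequences, each dominated termwise by $(e_i)$. Hence $\uin{(\epsilon_k)}\le192C_1^2\uin{(e_i)}$, which proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}(b)}

In \eqref{eq:model} take $t_k=b_k$, so that $\epsilon_k=c_0r_k$. Let $Z_{k,t}$ be the average of the last $b_k$ terms of a standard Gaussian white noise. Then $\gamma_k(l)=b_k^{-1}\max(1-|l|/b_k,0)$, which meets the requirements above. The output is a function of the Markov chain that records $\zeta_t$ and the last $b_1$ terms of these white noises. This chain is exactly stationary after $b_1$ steps from any state, so it is uniformly ergodic.

It remains to check the profile for $H\in\mathcal G$. By \eqref{eq:D},
\[
0\preceq D(b)\preceq\Sigma^{-1/2}U\diag\bigl(\epsilon_k1\{b<b_k\}\bigr)U^T\Sigma^{-1/2}.
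\]
The diagonal entries are nonincreasing in $k$, so $s_k(D(b))\le\frac12r_k1\{b<b_k\}$. If $b<b_k$ is dyadic, the minimality in \eqref{eq:bk} gives $\beta_k(b)\ge\beta_k(b_k/2)>r_k/\sqrt2$. The chain thus has profile $\beta$, and Lemma~\ref{lem:low} applies. \qed

\section{Proof of Theorem~\ref{thm:rev}}\label{app:rev}

\emph{Upper bounds.} By the spectral theorem, there is a positive semidefinite matrix-valued measure $\mu$ on $[0,1)$ with
\[
\Cov(\xi_0,\xi_l)=\int x^{|l|}\,\mu(dx),\qquad\int\frac{1+x}{1-x}\,\mu(dx)=I.
\]
The tails $\sum_{|l|>m}\Cov(\xi_0,\xi_l)=\int2x^{m+1}(1-x)^{-1}\mu(dx)$ are positive semidefinite and decrease in $m$. Their sum over $m\ge0$ is $-\Sigma^{-1/2}\Gamma\Sigma^{-1/2}$. By \eqref{eq:D},
\begin{equation}\label{eq:revD}
0\preceq D(b)\preceq-\frac1b\,\Sigma^{-1/2}\Gamma\Sigma^{-1/2},\qquad D(b)\preceq\int x^b\,\frac{1+x}{1-x}\,\mu(dx).
\end{equation}

The first bound shows that chains in $\mathcal C_\Gamma$ have profile $\tau_k/b$. For this profile $b_k\le2(\tau_k^2n/p)^{1/3}$, so $r_k\le\sqrt2(p\tau_k/n)^{1/3}$.

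For $\mathcal C_{\rm rel}$, define $\mathcal J:\mathbb R^p\to\mathcal H$ by
\[
\mathcal Jv=\{(I+P)(I-P)^{-1}\}^{1/2}\,v^T\Sigma^{-1/2}(g-\theta).
\]
This is an isometry, and the last integral in \eqref{eq:revD} equals $\mathcal J^*P^b\mathcal J$. By the min--max principle, its $k$th eigenvalue is at most $\rho_k^b$. These chains therefore have profile
\[
\beta_k(b)=\{(\tau_k-1)/(\tau_k+1)\}^b\le e^{-2b/\tau_k}.
\]
For this profile,
\begin{equation}\label{eq:relb}
b_k\le\tau_k\log n,\qquad\text{and}\qquad b_k=1\ \text{ if }\tau_k=1.
\end{equation}
In both cases the assumed run length gives $n\ge16\kappa^2db_1$, since $d\le2p$. Theorem~\ref{thm:minimax}(a) yields the upper bounds.

\emph{Lower bounds.} In \eqref{eq:model}, let $Z_k$ be a Gaussian AR(1) sequence with coefficient $a_k=(t_k-1)/(t_k+1)$ and variance $1/t_k$. Then $\gamma_k(l)=a_k^{|l|}/t_k$ sums to one. The chain $(\zeta_t,Z_{1,t},\dots,Z_{p_1,t})$ is a product of Gaussian autoregressions with nonnegative coefficients, so it is positive and reversible.

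For (a), take $t_k=(\tau_k^2n/p)^{1/3}$, which lies in $[1,n/p]$. We have $\sum_l|l|\gamma_k(l)=(t_k-1/t_k)/2\le t_k$ and $\epsilon_kt_k=c_0\tau_k$. Hence $-\Gamma\preceq c_0U\diag(\tau_k)U^T$. Since $\Sigma\succeq I$, the chain lies in $\mathcal C_\Gamma$ for $H\in\mathcal G$.

For (b), take $t_k=\tau_k$. The space $\mathcal H$ consists of linear functions of the state, on which $P$ has only the eigenvalues $a_1,\dots,a_{p_1}$ and zero. So the chain lies in $\mathcal C_{\rm rel}$.

Lemma~\ref{lem:low} gives both lower bounds. \qed

\section{Proof of Theorem~\ref{thm:sep}}

For (a) we use two bounds on Gaussian quadratic forms. If $z$ is standard normal and $B$ is symmetric, then
\begin{equation}\label{eq:up}
\Pr\left(z^TBz\ge\tr B+2\|B\|_F\sqrt x+2\|B\|x\right)\le e^{-x}.
\end{equation}
If $w_i\ge0$ are not all zero and the $\chi^2_{m,i}$ are independent chi-squared variables with $m$ degrees of freedom, then
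\begin{equation}\label{eq:down}
\Pr\Bigl(\sum_iw_i\chi^2_{m,i}\le\frac m2\sum_iw_i\Bigr)\le e^{-m/16}.
\end{equation}
Both follow from Lemma 1 of \citet{lm}. The proof given there for \eqref{eq:up} applies unchanged to eigenvalues of either sign.

Whiten the output and rotate $u$ to the first coordinate. The first column $z$ of the data matrix then has covariance $T=(\rho^{|s-t|}/\tau)_{s,t}$, with $\|T\|\le1$ and $\|T\|_F^2\le n/\tau$. The other columns are independent standard normal vectors. Fix $A\in\mathcal A$ and put $a=\frac1{10}\min(1/p,\sqrt{\tau/n})$.

Suppose $\|A\|_F\le a$. Then $B=T^{1/2}AT^{1/2}$ satisfies $\tr B\le1/10$ and $\|B\|_F\le1/(10p)$. By \eqref{eq:up} with $x=p$, we have $z^TAz\le1/2$ with probability at least $1-e^{-p}$. The first diagonal entry of the relative error is then at most $-1/2$.

Suppose instead $\|A\|_F>a$. Take two disjoint groups $\mathbf Z_1$ and $\mathbf Z_2$ of $m=\lfloor(p-1)/2\rfloor\ge p/4$ of the other columns. Then $\mathbf Z_1^TA\mathbf Z_2$ is a submatrix of the relative error. Apply \eqref{eq:down} to $\|A\mathbf Z_2\|_F^2$, and then conditionally on $\mathbf Z_2$. With probability at least $1-2e^{-p/64}$,
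\[
\|\mathbf Z_1^TA\mathbf Z_2\|_F\ge\frac m2\|A\|_F\ge\frac1{80}\min\bigl(1,p\sqrt{\tau/n}\bigr).
\]
A union bound over $\mathcal A$ proves (a).

For (b), let $Y_t=\zeta_t+\sqrt\epsilon\,uZ_t$, where $\epsilon=\frac14\min(1,p\sqrt{\tau/n})$ and $Z_t$ is an independent Gaussian AR(1) sequence with autocovariance $\rho^{|l|}/\tau$. Let $u$ be uniform on $\{\pm p^{-1/2}\}^p$. Each of these chains lies in $\mathcal C_1$ and has $\Sigma=I+\epsilon uu^T$.

For $i\ne j$, the joint law of coordinates $i$ and $j$ depends on $u$ only through $\Sigma_{ij}=\pm\epsilon/p$. By \eqref{eq:kl}, the two possible laws have divergence at most $2n\epsilon^2/(p^2\tau)\le1/8$. The two-point bound gives $\E(\tilde\Sigma_{ij}-\Sigma_{ij})^2\ge\epsilon^2/(2p^2)$, on average over $u$. Summing over $i\ne j$ and using $\Sigma\preceq2I$ proves (b).

Part (c) follows from Theorem~\ref{thm:minimax}(a) and \eqref{eq:relb}, which give $\sum_kr_k^2\le p(p+\tau\log n)/n$. \qed

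\end{document}
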